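# A Short Proof of Polynomial Growth in Deep Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hariz et al. (2022) on gradient flow in deep CP factorization. The original proof computes the gradients and tracks the singular values of products of weight matrices. We show that neither step is needed. Rescaling one factor gives the growth law, and reflecting two adjacent factors gives the formula for its coefficient. Both parts of the theorem are proved under their original assumptions, and the only outside result used is uniqueness of solutions of ordinary differential equations.

## 1. Introduction

Overparameterized models often generalize without any explicit penalty, and factorization problems are a convenient place to ask why. Arora et al. (2019) showed that in deep matrix factorization each singular value moves at a rate proportional to a power of itself. Razin et al. (2021) found a similar law for the block norms of a Canonical-Polyadic (CP) factorization. In both laws the exponent is less than two.

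Hariz et al. (2022) inserted a product of matrices into each mode of each block and obtained an exponent that grows without bound with the depth. Their main theorem has two parts. The first is the growth law. The second expresses its coefficient, for balanced rank-one initialization, through unit vectors and the gradient of the loss. The second part is the harder one, and its proof goes through the singular value dynamics of deep linear networks.

Our contributions are the following:

- We observe that an initialization satisfying the assumptions of the second part is fixed by certain reflections that preserve the loss. This observation replaces the entire singular value analysis.
- Combining it with a standard scaling identity, we prove the whole theorem (Theorem 3.2) without computing the gradient with respect to any factor (Section 4).

## 2. Problem Setup and Background

**Notation and terminology.** Vectors, matrices and tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$, so all matrix norms are Frobenius norms. For $F\neq0$ we write $\widehat F=F/\|F\|$. Outer products satisfy $\langle\bigotimes_n a_n,\bigotimes_n b_n\rangle=\prod_n\langle a_n,b_n\rangle$. A dot denotes a time derivative, and we usually omit the argument $t$.

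**Overparameterized deep CP factorization.** The model is

$$
\mathcal W=\sum_{r=1}^R\mathcal B_r,\qquad 
\mathcal B_r=\bigotimes_{n=1}^N x_r^n,\qquad 
x_r^n=A_1^{n,r}\cdots A_{k_n}^{n,r}\,w_r^n, \tag{1}
$$

with $w_r^n\in\mathbb R^{d_n}$ and $A_i^{n,r}\in\mathbb R^{d_n\times d_n}$. Put $K=k_1+\dots+k_N$. We call $\mathcal B_r$ a *block*. Its $N+K$ *factors* are the vectors $w_r^n$ and the matrices $A_i^{n,r}$.

The loss $\mathcal L$ is any differentiable and locally smooth function of $\mathcal W$, meaning that $\nabla\mathcal L$ is locally Lipschitz. This includes the completion losses of Hariz et al., which average a locally smooth function $\ell$ of the error over the observed entries. Let $\theta$ collect the factors of all blocks, and set $\Phi(\theta)=\mathcal L(\mathcal W)$. We consider a solution of the gradient flow

$$
\dot\theta=-\nabla\Phi(\theta). \tag{2}
$$

Since $\mathcal W$ is polynomial in $\theta$, the field $\nabla\Phi$ is locally Lipschitz. By the Picard–Lindelöf theorem, two solutions of (2) with the same initial value agree as long as both are defined.

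**Related work.** The only earlier proof of Theorem 3.2 that we know of is that of Hariz et al. (2022). For part (i) they follow Razin et al. (2021). They compute the gradients by matricization, deduce that differences of squared norms are conserved, and squeeze the required derivative between two bounds. For part (ii) they follow Arora et al. (2018; 2019) in five steps:

1. They show that the identities $A_i^\top A_i=A_{i+1}A_{i+1}^\top$ persist in time.
2. They match the singular value decompositions of adjacent matrices.
3. They derive a differential equation, with fractional matrix powers, for $A_1\cdots A_k$.
4. They differentiate the singular values of this product.
5. They apply a lemma on scalar equations to show that zero singular values stay zero.

Bah et al. (2022, Proposition 12) give a different proof that rank is preserved, for balanced linear networks with square loss. It also relies on uniqueness, but it needs step 1, an auxiliary system of three matrix equations, and the construction of a narrower network. Our proof uses none of the five steps and no auxiliary system.

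The two principles we use are known. Conservation of norm differences follows from homogeneity (Du et al., 2018; Kunin et al., 2021), and Cao et al. (2025) give the argument behind our Eq. (3) for general multilinear models. Invariance of the fixed points of a symmetry appears in Şimşek et al. (2021) for permutations, in Chen et al. (2023, Theorem 3.1) for orthogonal maps, and in Ziyin (2024, Theorem 1) for reflections. Ziyin (2024, Section 3.2) is closest to our Lemma 4.1, since he relates the simultaneous rotation of two matrices to low rank. What we add is that these two principles suffice for the whole theorem. We prove the instances we need.

## 3. Main Results

The definition and the two theorems of this section are due to Hariz et al. (2022).

**Definition 3.1.** The unbalancedness magnitude of (1) is

$$
\varepsilon(t)=\max_{r,n,m,i}\Big|\,\|w_r^n(t)\|^2-\|A_i^{m,r}(t)\|^2\Big|.
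$$

Thus $\varepsilon(0)=0$ says that, within each block, all factors start with the same norm. In the shallow case $K=0$ we give the condition this same meaning, as in Razin et al. (2021).

**Theorem 3.2.** *Suppose $\varepsilon(0)=0$. Let $r$ and $t\ge0$ be such that $\mathcal B_r(t)\ne0$, and put*

$$
\delta_r=\Big\langle-\nabla\mathcal L(\mathcal W),\ \bigotimes_{n=1}^N\widehat A_1^{n,r}\cdots\widehat A_{k_n}^{n,r}\,\widehat w_r^n\Big\rangle .
$$

*(i) At time $t$,*

$$
\frac{d}{dt}\Big\|\bigotimes_{n=1}^N w_r^n\Big\|=N\,\delta_r\,\Big\|\bigotimes_{n=1}^N w_r^n\Big\|^{2-\frac2N+\frac KN}.
$$

*(ii) Suppose also that, for every $n$, we have $k_n\ge2$, the matrices $A_i^{n,r}(0)$ have rank one, and*

$$
A_i^{n,r}(0)^\top A_i^{n,r}(0)=A_{i+1}^{n,r}(0)\,A_{i+1}^{n,r}(0)^\top\qquad(1\le i<k_n).
$$

*Let $\tilde v_r^n$ be the first right singular vector of $A_{k_n}^{n,r}(t)$. Then, at time $t$,*

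$$
\delta_r=\Big\langle-\nabla\mathcal L(\mathcal W),\ \bigotimes_{n=1}^N\widehat x_r^n\Big\rangle\,\zeta_r,
\qquad
\zeta_r=\Big|\Big\langle\bigotimes_{n=1}^N\tilde v_r^n,\ \bigotimes_{n=1}^N\widehat w_r^n\Big\rangle\Big|.
$$

For a common depth $k$, the exponent in (i) is $2-\frac2N+k$. The condition $k_n\geq2$ in (ii) belongs to the original statement and is used in its proof. Appendix A shows that it cannot be dropped.

The companion bound on the blocks will follow in one line.

**Theorem 3.3.** *If $\varepsilon(0)=0$, then $\|\mathcal B_r\|\le\big\|\bigotimes_{n=1}^N w_r^n\big\|^{1+K/N}$ for all $r$ and all $t\geq 0$.*

## 4. Proofs

We fix a block and drop the index $r$. When a mode is also fixed, we drop $n$. We need one lemma, for part (ii).

**Lemma 4.1.** *Let $A_i,A_{i+1}$ be adjacent matrices of one mode, and let $E$ be a subspace of $\mathbb R^d$. If the rows of $A_i$ and the columns of $A_{i+1}$ lie in $E$ at time $0$, then they lie in $E$ at all times.*

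*Proof.* Let $Q$ be the reflection equal to $I$ on $E$ and to $-I$ on $E^\perp$. Let $S$ be the orthogonal map of parameter space given by

$$
(A_i,\,A_{i+1})\longmapsto(A_iQ,\ QA_{i+1}),
$$

with all other factors unchanged. The rows and columns in question lie in $E$ exactly when $S\theta=\theta$.

Since $Q^2=I$, we have $\Phi\circ S=\Phi$, and hence $\nabla\Phi(S\theta)=S\nabla\Phi(\theta)$. So $S\theta(t)$ also solves (2). It has the same initial value as $\theta(t)$, so $S\theta(t)=\theta(t)$ by uniqueness. ∎

**Proof of Theorem 3.2 (i).** Let $F$ be any factor of $\mathcal B$. Replacing $F$ by $(1+h)F$ changes $\mathcal W$ into $\mathcal W+h\mathcal B$. Differentiating the loss at $h=0$ gives $\langle\nabla_F\Phi,F\rangle=\langle\nabla\mathcal L(\mathcal W),\mathcal B\rangle$. By (2),

$$
\frac12\frac{d}{dt}\|F\|^2=\langle-\nabla\mathcal L(\mathcal W),\mathcal B\rangle. \tag{3}
$$

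The right side does not depend on the choice of $F$. The $N+K$ factors start with equal norms, so they have a common norm $s=s(t)$ at all times. In particular, $\|\bigotimes_n w^n\|=s^N$.

When $\mathcal B\ne0$ we have $s>0$, and (3) reads $s\dot s=\delta\,s^{N+K}$. Therefore

$$
\frac{d}{dt}s^N=N\delta\,s^{2N-2+K}=N\delta\,(s^N)^{2-\frac2N+\frac KN}.\qquad∎
$$

**Proof of Theorem 3.2 (ii).** Fix a mode, so that $x=A_1\cdots A_kw$, and let $i<k$. The range of $A_i(0)^\top A_i(0)=A_{i+1}(0)A_{i+1}(0)^\top$ is both the row space of $A_i(0)$ and the column space of $A_{i+1}(0)$. By the rank assumption it is a line, spanned by a unit vector $q_i$. By Lemma 4.1, the rows of $A_i$ and the columns of $A_{i+1}$ are still multiples of $q_i$ at time $t$.

No factor vanishes at time $t$, because $\mathcal B\neq0$. So there are unit vectors $u$ and $v$ such that

$$
\widehat A_1=u\,q_1^\top,\qquad 
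\widehat A_i=\pm\,q_{i-1}q_i^\top\quad(1<i<k),\qquad 
\widehat A_k=q_{k-1}v^\top .
$$

The last identity shows that $v=\pm\tilde v$. Since $q_i^\top q_i=1$, the product telescopes:

$$
\widehat A_1\cdots\widehat A_k\,\widehat w=\pm\langle\tilde v,\widehat w\rangle\,u .
$$

This vector has norm $|\langle\tilde v,\widehat w\rangle|$ and is a positive multiple of $x$. Hence

$$
\widehat A_1\cdots\widehat A_k\,\widehat w=|\langle\tilde v,\widehat w\rangle|\;\widehat x. \tag{4}
$$

Take the outer product of (4) over the modes and pair it with $-\nabla\mathcal L(\mathcal W)$. Since $\prod_n|\langle\tilde v^n,\widehat w^n\rangle|=\zeta$, this is the claim. ∎

**Proof of Theorem 3.3.** The Frobenius norm is submultiplicative and every factor has norm $s$, so $\|\mathcal B\|\le s^{N+K}=(s^N)^{1+K/N}$. ∎

## 5. Conclusion

The theorem of Hariz et al. follows from two features of the model. A block is linear in each factor, and it is unchanged when a reflection is inserted twice between adjacent matrices.

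The argument also gives slightly more than the statement. The inner singular directions $q_i$ never move during training. Part (ii) does not need $\varepsilon(0)=0$, and it uses the initial matrix identities only to know that adjacent matrices share a line. Finally, no step requires the matrices to be square.

## A. An Example with a Mode of Depth One

This example is not used in the proofs. It shows that Theorem 3.2 (ii) can fail when a single mode has depth one.

Take $R=1$, $d_1=2$ and $k_1=1$. In every other mode take $d_n=1$ and $k_n=2$, with all factors initially equal to $1$. Tensors are then vectors in $\mathbb R^2$. Initialize the first mode by

$$
A(0)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad w(0)=\begin{pmatrix}3/5\\4/5\end{pmatrix},
$$

so that $\varepsilon(0)=0$. Observe both entries of the target $(13/5,\,2)^\top$, with $\ell(z)=z^2/2$. Then $-\nabla\mathcal L(\mathcal W(0))=(1,1)^\top$ and $\dot A(0)=(1,1)^\top w(0)^\top$. Hence $\det A(t)=\frac45t+o(t)$.

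For small $t>0$, the singular values of $\widehat A$ therefore satisfy $\sigma_1>\sigma_2>0$ and $\sigma_1^2+\sigma_2^2=1$, while $\zeta$ is close to $3/5$. It follows that

$$
\|\widehat A\,\widehat w\|^2=\sigma_1^2\zeta^2+\sigma_2^2(1-\zeta^2)=\zeta^2+\sigma_2^2(1-2\zeta^2)>\zeta^2 .
$$

Now $\delta=\langle-\nabla\mathcal L(\mathcal W),\widehat{\mathcal B}\rangle\,\|\widehat A\,\widehat w\|$, and the inner product is close to $1$. So $\delta>\langle-\nabla\mathcal L(\mathcal W),\widehat{\mathcal B}\rangle\,\zeta$, and the identity in (ii) fails.
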